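# THREE SHARP ASYMPTOTIC FORMULAS FOR THE SAMPLE SIZE IN THE QUANTAL RESPONSE PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the quantal response problem a dose $x$ produces a response $Y(x)$ equal to 1 or 0, and $M(x)=P[Y(x)=1]$ is an unknown nondecreasing function. Doses are chosen one after another in search of one at which $M$ has a given value $\alpha$. Hodges and Lehmann [2] appraised the Robbins-Monro process [1] for this problem by a limit theorem, and also by replacing $M$ with a straight line. With the best coefficients, both methods assign the variance $\alpha(1-\alpha)/n$ to the value of $M$ at the dose reached after $n$ observations. The normal law then suggests that about

$$\frac{2\alpha(1-\alpha)}{\epsilon^2}\,\log\frac1\delta \tag{1.1}$$

observations will bring $M$ within $\epsilon$ of $\alpha$, except with a small probability $\delta$. It was left open in [2] how large a sample, and how straight a curve, such approximations require. We ask how many observations the best procedure of any kind needs when $M$ is only known to be monotone.

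Since $M$ may be arbitrarily steep, the resolution must be limited in some way. Following Karp and Kleinberg [3] we take the doses to be $1,\dots,K$, with $K\ge2$. (A continuous range is treated in section 6.) Let $w_0=\alpha-\epsilon>0$ and $w_1=\alpha+\epsilon<1$. A procedure makes $n$ observations, at doses which may depend on the past and on randomization, and then names an integer $i$ with $0\le i\le K$. It *errs* if some dose $x\le i$ has $M(x)\ge w_1$, or if some dose $x>i$ has $M(x)\le w_0$. Let $P^*(n,K)$ be the minimax probability of error over all nondecreasing $M$, and let $N(K,\delta)$ be the least $n$ with $P^*(n,K)\le\delta$. We always take $\delta\le1/2$.

Put
$$D(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},$$
and define $q^*\in(w_0,w_1)$ and $C$ by $D(w_0,q^*)=D(w_1,q^*)=C$. Earlier work has dealt with two cases.

(i) *The two-valued case.* Here $\alpha=1/2$, and $M$ is known to take only the values $w_0$ and $w_1$. This is a problem of transmitting one of about $K$ messages, with feedback, through a channel of capacity $C$. Procedures derived from that of Horstein [4] need about $C^{-1}\log K$ observations for fixed $\delta$; see [5], [6]. The best exponential rate of decrease of the error for this channel is known at transmission rate zero [7] and above a critical rate [8]. As far as we know it has not been determined in between.

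(ii) *The monotone case.* For fixed $\alpha$ and $\delta$, the order $\epsilon^{-2}\log K$ was found in [3]. Bounds on the error which match up to a constant factor in the exponent are given for a closely related problem in [9]. The sharpest result is that of Gretta and Price [10]. For $\epsilon<\frac12\min(\alpha,1-\alpha)$ they prove

$$N\le C^{-1}\left[\log K+O\left(\log^{2/3}K\,\log^{1/3}\frac1\delta+\log\frac1\delta\right)\right], \tag{1.2}$$

and they show that the first term cannot be improved. This determines $N$ to first order only when $\log(1/\delta)$ is negligible beside $\log K$.

Our purpose is to find the exact dependence on $\delta$. In each of the following statements $K\to\infty$.

(a) If $\alpha=1/2$ and $\epsilon$ is fixed, then $N\sim n_0$ uniformly in $\delta$, where $n_0$ and $u\in(\frac12,w_1)$ solve

$$n_0D(u,\tfrac12)=\log K,\qquad n_0D(u,w_1)=2\log\frac1\delta . \tag{1.3}$$

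In the language of information theory, the best error exponent is exactly one half of the sphere-packing exponent [11], at every rate from zero to capacity.

(b) If $\alpha$ and $\epsilon$ have any fixed values, $\delta\to0$, and $\log(1/\delta)=o(\log K)$, then

$$N=\frac{\log K}{C}+[W+o(1)]\sqrt{\frac{2\log K\,\log(1/\delta)}{C^3}}, \tag{1.4}$$

with the constant $W$ of (5.1).

(c) If $\alpha$ has any fixed value and $\epsilon\to0$, then uniformly in $\delta$

$$N\sim\frac{\alpha(1-\alpha)}{\epsilon^2}\left(\sqrt{2\log K}+2\sqrt{\log\frac1\delta}\,\right)^2 . \tag{1.5}$$

The right side of (1.5) is at least twice (1.1), however slowly $K$ increases.

These results concern a sample size fixed in advance, and not the expected size under a stopping rule. They also leave one case unsettled. When $\alpha\ne1/2$, $\epsilon$ is fixed, and $\log(1/\delta)$ is at least of the order of $\log K$, we give an explicit upper bound but do not prove it sharp.

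All three formulas are attained by one family of procedures, described in section 2, whose error we bound for every finite $n$. Section 3 gives a lower bound valid for all procedures. The two bounds are brought together in sections 4, 5 and 6.

## 2. A procedure and its probability of error

Let $L(p)=\log[p/(1-p)]$. The log likelihood ratio of $p$ to $p'$ for one response $y$ is

$$\ell(y;p,p')=D(p,p')+[L(p)-L(p')](y-p). \tag{2.1}$$

Choose numbers $w_0<u_0<q<u_1<w_1$, and for $s=0,1$ put

$$r_s=\frac{L(u_s)-L(q)}{L(w_s)-L(u_s)},\qquad J_s=r_sD(u_s,w_s)+D(u_s,q),\qquad h=\frac{n\min(J_0,J_1)-\log K}{r_0+r_1}. \tag{2.2}$$

Both $r_s$ are positive. We abbreviate $a_s(y)=\ell(y;u_s,w_s)$ and $b_s(y)=\ell(y;u_s,q)$.

The doses are governed by a positive function $f$ on $(0,K]$, which initially equals 1. At step $t$, let $\xi_t$ be the point which has the fraction $(q-u_0)/(u_1-u_0)$ of the integral of $f$ on its left. Observe the response $Y_t$ at the dose $X_t=\lceil\xi_t\rceil$. Then multiply $f$ by $\exp b_1(Y_t)$ to the left of $\xi_t$, and by $\exp b_0(Y_t)$ elsewhere. Whatever the response, the integral of $f$ remains $K$.

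This is Horstein's rule [4], computed as if the response probabilities were $u_0$ and $u_1$. Similar rules are used in [3] and [10], the former also with a deliberately weakened multiplier. We depart from them in the final decision. Let $c_{tj}$ be the length of the part of $(j-1,j]$ to the left of $\xi_t$, and put

$$A_j=\sum_{t=1}^n c_{tj}\,a_1(Y_t),\qquad B_j=\sum_{t=1}^n(1-c_{tj})\,a_0(Y_t). \tag{2.3}$$

Let $j^*$ be the least $j$ with $A_j<h$, or $K+1$ if there is none. We name $i=j^*-1$.

THEOREM 1. *For all $n$ and $K$ and every nondecreasing $M$, this procedure errs with probability at most $2e^{-h}$.*

PROOF. Suppose that $M(j)\ge w_1$. If $c_{tj}>0$, then $X_t\ge j$ and so $M(X_t)\ge w_1$. The function $\exp a_1(y)$ decreases in $y$ and has mean 1 when the response probability is $w_1$. Since $0\le c_{tj}\le1$, Jensen's inequality shows that $\exp[c_{tj}a_1(Y_t)]$ has conditional mean at most 1 given the past. Hence $P(A_j\ge h)\le e^{-h}$. In the same way, $M(j)\le w_0$ implies $P(B_j\ge h)\le e^{-h}$.

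We next show that for every sequence of responses

$$r_1A_j+r_0B_k\ge(r_0+r_1)h\qquad\text{whenever } j\le k. \tag{2.4}$$

Let $Z_j$ be the integral over $(j-1,j]$ of the logarithm of the final $f$. By Jensen's inequality,

$$Z_j=\sum_t\,[c_{tj}b_1(Y_t)+(1-c_{tj})b_0(Y_t)]\le\log K. \tag{2.5}$$

By (2.1), $r_sa_s+b_s$ is the constant $J_s$. The linear functions $b_1$ and $b_0$ have slopes of opposite sign, so $(1-\gamma)b_1+\gamma b_0$ is constant for some $\gamma\in(0,1)$. This constant is negative, because $b_s(q)=-D(q,u_s)$.

For $j\le k$, the contribution of step $t$ to $r_1A_j+r_0B_k+\gamma Z_j+(1-\gamma)Z_k$ is

$$c_{tk}J_1+(1-c_{tj})J_0+(c_{tj}-c_{tk})\,[J_0+J_1-(1-\gamma)b_1-\gamma b_0].$$

As $c_{tj}\ge c_{tk}$, this is at least $\min(J_0,J_1)$. Summing over $t$ and using (2.5) gives (2.4).

Let $j_1$ be the least dose with $M\ge w_1$ and $j_0$ the greatest dose with $M\le w_0$, when these exist. An error means that $j_1<j^*$ or that $j^*\le j_0$. In the first case $A_{j_1}\ge h$. In the second case $A_{j^*}<h$, so that $B_{j_0}>h$ by (2.4). Each of these events has probability at most $e^{-h}$, which completes the proof.

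## 3. A lower bound for all procedures

In this section we consider sequences of problems in which $\alpha$ is fixed, $K\to\infty$, and $\epsilon$ is either fixed or tends to 0. For $p,p'\in[w_0,w_1]$, both the mean and the variance of $\ell(Y;p,p')$ under $p$ are then $O[(p-p')^2]$, uniformly.

For later use we let the procedure choose any real doses in $[0,K+1]$ and name a real number $T$. A procedure of section 1 is included by putting $T=i+\frac12$. For $j=1,\dots,K$ we define three response curves, each linear on the unit interval where it is not specified:

$$\begin{aligned}
M_j(x)&=w_0\quad(x\le j-1), & M_j(x)&=w_1\quad(x\ge j),\\
M_j^+(x)&=u_0\quad(x\le j-1), & M_j^+(x)&=w_1\quad(x\ge j),\\
M_j^-(x)&=w_0\quad(x\le j), & M_j^-(x)&=u_1\quad(x\ge j+1).
\end{aligned} \tag{3.1}$$

Here $w_0\le u_0\le u_1\le w_1$. Under $M_j$ only $j-1<T<j$ is correct. Under $M_j^+$ every $T\ge j$ is an error, and under $M_j^-$ every $T\le j$ is an error.

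The curves $M_j$ give the familiar strong converse (compare [10]):

$$P^*(n,K)\to1\quad\text{if }\log K\ge(1+c)\,nC\text{ for a fixed }c>0. \tag{3.2}$$

Indeed, the log likelihood ratio of $M_j$ to the constant curve $q^*$ is at most $nC$ plus a martingale of variance $O(n\epsilon^2)=O(\log K)$. For some $c'>0$ it is therefore below $(1-c')\log K$ with probability tending to 1 under $M_j$, uniformly in $j$. The events $j-1<T<j$ are disjoint, so the $K$ probabilities of a correct answer have sum at most $K^{1-c'}+o(K)$.

For larger $n$ we use the pair $M_j^+,M_j^-$, since no answer is correct for both. We shall generate artificial responses which conceal $j$ and are not too improbable under either curve. If these responses had probability $u_0$ to the left of $j$ and $u_1$ to the right, then $M_j^+$ would be contradicted only on the right of $j$, and $M_j^-$ only on the left. This division of the evidence is the source of the factor 2 in (1.3).

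The procedure, however, controls how many doses fall on each side. We must therefore forecast the fraction $v$ of doses on the right, and adjust the responses to the forecast.

Put $d=\max(u_0-w_0,\,w_1-u_1)$. Let $p_0,p_1,q$ be continuous functions from $[0,1]$ to $[w_0,w_1]$ with $|p_s(v)-u_s|\le d$. For $v,s\in[0,1]$ define

$$\begin{aligned}
F^+(v,s)&=sD(p_1(v),w_1)+(1-s)D(p_0(v),u_0),\\
F^-(v,s)&=sD(p_1(v),u_1)+(1-s)D(p_0(v),w_0),\\
I(v,s)&=sD(p_1(v),q(v))+(1-s)D(p_0(v),q(v)).
\end{aligned} \tag{3.3}$$

All of these, and the number $E$ below, may vary along the sequence of problems.

LEMMA. *Suppose that $nd^2\to\infty$, that*

(I) *$F^+(v,v)\le E$ and $F^-(v,v)\le E$ for all $v$,*

*and that one of the following holds:*

(IIa) *$p_0=p_1=q$ and $d=\epsilon$;*

(IIb) *for a fixed $c>0$ and all $v$,*
$$I(v,v)\le n^{-1}\log K-c\,\epsilon d\qquad\text{and}\qquad|I(v,1)-I(v,0)|\le\epsilon d/c.$$

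*Then $\log P^*(n,K)\ge-nE-o(nd^2)$.*

The use of an auxiliary channel too noisy to reveal the message is the classical route to the sphere-packing bound [12]. In the presence of feedback, such a channel is revised from block to block in [13]. Our forecasts are made by the device of Blackwell [14], in the form given to it in [15].

PROOF. Fix a procedure and a large integer $m$. The constants in the $O$ terms below depend on neither. Divide the $n$ steps into $m$ consecutive blocks, of lengths $n_k\le2n/m$.

*The artificial experiment.* Given $j$, let $s_t$ be 1 if $X_t\ge j$ and 0 otherwise. Throughout block $k$ the response is 1 with probability $p_{s_t}(v_k)$, where $v_k$ is chosen at the start of the block in the following way. Let

$$G(v)=\left(\frac{F^+(v,1)-F^+(v,0)}{d^2},\ \frac{F^-(v,1)-F^-(v,0)}{d^2},\ \frac{I(v,1)-I(v,0)}{\epsilon d}\right).$$

This vector is continuous in $v$, and its length is at most a constant $\Gamma$. Let $\sigma_k$ be the average of $s_t$ over block $k$, rounded down to a multiple of $1/m$, and let

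$$S_k=\sum_{l\le k}n_l(\sigma_l-v_l)G(v_l).$$

If $S_{k-1}\cdot G(v)$ is positive throughout $[0,1]$, take $v_k=1$. If it is negative throughout, take $v_k=0$. Otherwise take its least zero.

In every case $(\sigma_k-v_k)\,S_{k-1}\cdot G(v_k)\le0$. Hence $|S_m|^2\le\Gamma^2\sum n_k^2\le2\Gamma^2n^2/m$. Removing the rounding changes $S_m$ by at most $\Gamma n/m$. Write $v(t)$ for the forecast in force at step $t$. Since the functions (3.3) are linear in $s$, we have for every outcome

$$\sum_tF^\pm(v(t),s_t)\le nE+\frac{3\Gamma nd^2}{\sqrt m},\qquad
\sum_tI(v(t),s_t)\le n\max_vI(v,v)+\frac{3\Gamma n\epsilon d}{\sqrt m}. \tag{3.4}$$

Let $Q_j$ be the distribution of the whole record in this experiment. The sequence $\mathbf v=(v_1,\dots,v_m)$ is a function of the $\sigma_k$. It therefore belongs to a set of at most $(m+1)^m$ sequences, and this set does not depend on $j$.

*The dose $j$ stays concealed.* For a fixed sequence $\mathbf v$, let $Q^{\mathbf v}$ be the distribution of the record when the responses in block $k$ have probability $q(v_k)$ regardless of the dose. On the records for which $j$ produces the sequence $\mathbf v$, the density of $Q_j$ with respect to $Q^{\mathbf v}$ is $\exp\Lambda_j$, where

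$$\Lambda_j=\sum_t\ell\bigl(Y_t;\,p_{s_t}(v(t)),\,q(v(t))\bigr).$$

Under (IIa) we have $\Lambda_j=0$, and we put $\omega=\log K$. Under (IIb) we put $\omega=cn\epsilon d/3$ and take $m$ so large that $3\Gamma/\sqrt m\le c/3$. Under $Q_j$, the sum $\Lambda_j$ differs from the second sum in (3.4) by a martingale with standard deviation $O(\epsilon\sqrt n)=o(\omega)$. In both cases, therefore, $Q_j(\Lambda_j\le\log K-\omega)\to1$ uniformly in $j$.

Call $j$ *crowded* if more than $nd^2/(m\epsilon^2)$ of the doses lie in $(j-1,j+1)$. No record has more than $2m\epsilon^2/d^2$ crowded values of $j$. Consequently

$$\frac1K\sum_jQ_j(j\text{ crowded},\ \Lambda_j\le\log K-\omega)
\le e^{-\omega}\sum_{\mathbf v}\sum_jQ^{\mathbf v}(j\text{ crowded})
\le2m(m+1)^m\,\frac{\epsilon^2}{d^2}\,e^{-\omega}.$$

The right side tends to 0. Under (IIa) this is because $K\to\infty$. Under (IIb) it is because $\omega=(c/3)\,nd^2(\epsilon/d)$, with $\epsilon/d\ge\frac12$ and $nd^2\to\infty$. We can thus choose $j$ so that $Q_j(j\text{ crowded})\to0$.

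*Return to an actual curve.* For this $j$, the event that $j$ is not crowded meets either $T\ge j$ or $T\le j$ in an event $H$ with $Q_j(H)\ge1/3$. Suppose the former; the other case is treated in the same way with $M_j^-$.

Under $Q_j$, the log likelihood ratio of $Q_j$ to the actual experiment with curve $M_j^+$ is the sum of its conditional means and a martingale. A step with $|X_t-j|\ge1$ has conditional mean $F^+(v(t),s_t)$ and conditional variance $O(d^2)$. At any other step both are $O(\epsilon^2)$. On $H$, therefore, the conditional means have sum at most $nE+O(nd^2/\sqrt m)$, and the conditional variances have sum at most $c''nd^2$ for a constant $c''$.

Stop the martingale just before the latter sum would exceed $c''nd^2$. This does not change it on $H$. By Chebyshev's inequality, the stopped martingale is $O(d\sqrt n)$ outside an event of probability $1/6$. Hence the probability of $H$ under $M_j^+$ is at least

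$$\tfrac16\exp\left[-nE-O(nd^2/\sqrt m)-O(d\sqrt n)\right].$$

On $H$ the procedure errs. Since $m$ is arbitrary, the lemma follows.

## 4. The median lethal dose

Let $\alpha=1/2$, so that $q^*=1/2$ and $C=D(w_1,\frac12)$. For $0\le R\le C$ define $E(R)$ by

$$R=D(u,\tfrac12),\qquad E(R)=\tfrac12D(u,w_1),\qquad\tfrac12\le u\le w_1. \tag{4.1}$$

This function is continuous and strictly decreasing, and $E(C)=0$.

THEOREM 2. *Let $\alpha=1/2$ and let $\epsilon$ be fixed. Whenever $\log K<nC$,*

$$P^*(n,K)\le2\exp\left[-nE(n^{-1}\log K)\right]. \tag{4.2}$$

*If $K\to\infty$ and $n^{-1}\log K\to R$, where $0\le R<C$, then*

$$-n^{-1}\log P^*(n,K)\to E(R). \tag{4.3}$$

*Moreover $N(K,\delta)\sim n_0$ as $K\to\infty$, uniformly in $\delta\le1/2$, where $n_0$ is given by (1.3).*

PROOF. In theorem 1 take $q=\frac12$ and $u_1=1-u_0=u$, where $nD(u,\frac12)=\log K$. Then $r_0=r_1$ and $h=\frac n2D(u,w_1)$. This is (4.2).

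For the lower bound, fix $u_1=1-u_0$ in $[\frac12,w_1)$ and put

$$\Delta=D(u_1,w_1),\qquad g=L(w_1)-L(u_1),\qquad\mu=\Delta/g.$$

Since $\Delta+D(w_1,u_1)=gd$, we have $\mu\le d$. Writing $z=2v-1$, we take

$$p_s(v)=u_s+z\mu,\qquad q(v)=vp_1(v)+(1-v)p_0(v). \tag{4.4}$$

We first verify (I) with $E=\Delta/2$. By (2.1),

$$D(p_1,w_1)=D(p_1,u_1)+\Delta(1-z),\qquad D(p_0,w_0)=D(p_0,u_0)+\Delta(1+z).$$

The inequality $D(p,p')\le(p-p')^2/[p'(1-p')]$ therefore gives

$$F^\pm(v,v)=\frac\Delta2(1-z^2)+vD(p_1,u_1)+(1-v)D(p_0,u_0)\le\frac\Delta2(1-z^2)+\frac{z^2\mu^2}{u_0u_1}.$$

As a function of $L(p)$, the quantity $D(u_1,p)$ vanishes with its first derivative at $p=u_1$. Its second derivative is $p(1-p)$, which is at most $u_0u_1$ for $p\ge u_1$. Thus $\Delta\le g^2u_0u_1/2$, or equivalently $\mu^2/(u_0u_1)\le\Delta/2$. This proves (I).

We next show that

$$I(v,v)\le D(u_1,\tfrac12). \tag{4.5}$$

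The left side is the mutual information between a variable $S$, equal to 1 or 0 with probabilities $v$ and $1-v$, and a response $Y$ with probability $p_S(v)$. It vanishes at $v=0$ and $v=1$, so let $0<v<1$. Regard $\mu$ for the moment as a free parameter in $[0,u_0]$, an interval which contains its actual value. Mutual information is convex in the response probabilities, so it is enough to examine the two ends.

At $\mu=0$ the information is $D(u_1,\frac12)-D(q(v),\frac12)$, and (4.5) holds.

At $\mu=u_0$ we have $p_s=\rho s+(1-\rho)v$, with $\rho=u_1-u_0$. Thus $Y$ equals $S$ with probability $\rho$, and is otherwise an independent copy of $S$. The joint density with respect to the product of the marginals is $1+\rho Z$, where $Z+1$ is $1/v$ if $S=Y=1$, is $1/(1-v)$ if $S=Y=0$, and is 0 otherwise. Under the product distribution, $Z$ has mean 0 and variance 1, and the information is the mean of

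$$\psi(Z)=(1+\rho Z)\log(1+\rho Z).$$

Since $\psi'''\le0$, the quadratic which agrees with $\psi$ at $-1$ and is tangent to it at $1$ lies above $\psi$ on $[-1,\infty)$. The mean of this quadratic depends only on the first two moments of $Z$. It therefore equals $\frac12[\psi(1)+\psi(-1)]=D(u_1,\frac12)$, which proves (4.5).

If $R=0$, take $u_1=\frac12$, so that (IIa) holds. If $R>0$, take any $u_1$ with $D(u_1,\frac12)<R$, so that (IIb) eventually holds by (4.5). The lemma gives
$$\limsup\,[-n^{-1}\log P^*]\le\tfrac12D(u_1,w_1).$$
Letting $u_1$ approach the $u$ of (4.1), we obtain (4.3).

For the last assertion we may pass to a subsequence along which $n_0^{-1}\log K\to R\in[0,C]$. Then $n_0^{-1}\log(1/\delta)\to E(R)$. Let $n=\lfloor\tau n_0\rfloor$. If $R<\tau C$, then (4.3) gives
$$-n_0^{-1}\log P^*\to\tau E(R/\tau).$$
This limit exceeds $E(R)$ when $\tau>1$, and is less than $E(R)$ when $\tau<1$. The only case with $\tau$ near 1 that is not covered is $R=C$, $\tau<1$, and there (3.2) applies. Since $P^*$ is nonincreasing in $n$, the proof is complete.

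Because $D(p,p')\ge2(p-p')^2$, the bound (4.2) has a simple consequence for finite samples. When $\alpha=1/2$, the probability of error is at most $\delta$ as soon as

$$n\epsilon^2\ge\left(\sqrt{\tfrac12\log K}+\sqrt{\log(2/\delta)}\right)^2. \tag{4.6}$$

Table I gives the right side, rounded upward. These are guaranteed values, and we do not claim that they are the least possible for finite $K$.

TABLE I

Values of $n\epsilon^2$ which suffice for every monotone $M$ when $\alpha=1/2$

| $K$ | $\delta=.05$ | $\delta=.01$ | $\delta=.001$ |
|---|---|---|---|
| $10$ | 9.0 | 11.4 | 14.7 |
| $10^2$ | 11.9 | 14.6 | 18.3 |
| $10^3$ | 14.3 | 17.4 | 21.4 |
| $10^6$ | 20.7 | 24.4 | 29.1 |

## 5. The second term at an arbitrary level

Now let $\alpha$ and $\epsilon$ have any fixed values. Define $\pi_0$ and $\pi_1=1-\pi_0$ by $q^*=\pi_0w_0+\pi_1w_1$, and put

$$\lambda_s=|L(w_s)-L(q^*)|,\qquad V_s=w_s(1-w_s),\qquad W=\lambda_0\sqrt{\pi_0V_0}+\lambda_1\sqrt{\pi_1V_1}. \tag{5.1}$$

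THEOREM 3. *Let $\alpha$ and $\epsilon$ be fixed. If $n^{-1}\log K\to C$ and $(nC-\log K)/\sqrt n\to\infty$, then*

$$-\log P^*(n,K)\sim\frac{(nC-\log K)^2}{2nW^2}. \tag{5.2}$$

*Consequently (1.4) holds when $\delta\to0$ and $\log(1/\delta)=o(\log K)$.*

PROOF. Let $\eta=C-n^{-1}\log K$. For a small $\theta>0$ put

$$d_s=\theta\sqrt{V_s/\pi_s},\qquad u_0=w_0+d_0,\qquad u_1=w_1-d_1.$$

Then $\sum\pi_s\lambda_sd_s=\theta W$. Let $e_s=(q^*-w_s)/[q^*(1-q^*)]$, so that $e_1<0<e_0$ and $\sum\pi_se_s=0$. If $p\in[w_0,w_1]$ is within $O(\theta)$ of $w_s$, and $q-q^*=O(\theta)$, Taylor's formula gives

$$D(p,q)=C-\lambda_s|p-w_s|+e_s(q-q^*)+O(\theta^2). \tag{5.3}$$

For the upper bound on $P^*$ take $\theta=\eta/W$. In (2.2) we have $r_s=[1+O(\theta)]\lambda_sV_s/d_s$. Hence $r_0+r_1\sim W/\theta$, and

$$J_s=C-\tfrac12\lambda_sd_s+e_s(q-q^*)+O(\theta^2).$$

Choose $q=q^*+O(\theta)$ so that the terms of first order are the same for $s=0$ and $s=1$. Their common value is then their average with weights $\pi_s$, namely $-\theta W/2$. It follows that $h\sim n\theta^2/2$, which is the right side of (5.2).

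For the lower bound we need $\pi_s\ge\frac14$, a weak form of a well-known property of binary channels. Put $a=q^*-w_0$ and $V^*=q^*(1-q^*)$, so that $C\le a^2/V^*$. If $\pi_1<\frac14$, then $w_1>q^*+3a$. Since $a<q^*$, we have $p(1-p)\le4V^*$ on $[q^*,q^*+3a]$. The second derivative of $D(p,q^*)$ is $1/[p(1-p)]$, and so $C>9a^2/(8V^*)$, a contradiction. The argument for $\pi_0$ is symmetric.

Let $\rho_1=v/\pi_1$ and $\rho_0=(1-v)/\pi_0$. The expression

$$\max(\rho_0,\rho_1)(1-x)^2+\min(\rho_0,\rho_1)\,x^2$$

is strictly decreasing for $0\le x\le\frac12$. It is at least 1 at $x=0$, and at most 1 at $x=\frac12$. Let $x=x(v)$ be the point where it equals 1. This function is continuous, and $x(\pi_1)=0$.

Fix $\zeta>0$, take $\theta=(1+2\zeta)\eta/W$, and put

$$p_0=u_0-xd_0,\qquad p_1=u_1+xd_1,\qquad q(v)=q^*+\kappa\theta(v-\pi_1),$$

with a constant $\kappa$ to be chosen. Apart from factors $1+O(\theta)$,

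$$F^+(v,v)=\tfrac12\theta^2[\rho_1(1-x)^2+\rho_0x^2],\qquad F^-(v,v)=\tfrac12\theta^2[\rho_1x^2+\rho_0(1-x)^2].$$

Thus (I) holds with $E\sim\theta^2/2$. By (5.3), $I(v,1)-I(v,0)=O(\theta)$, and

$$I(v,v)=C-\theta\left[\Psi(v)+\kappa(e_0-e_1)(v-\pi_1)^2\right]+O(\theta^2),$$

where
$$\Psi(v)=[1-x(v)]\,[v\lambda_1d_1+(1-v)\lambda_0d_0]/\theta.$$
The function $\Psi$ is continuous, nonnegative and independent of $\theta$, and $\Psi(\pi_1)=W$. For a large fixed $\kappa$, the bracket in the formula for $I(v,v)$ is therefore at least $W(1+\zeta)/(1+2\zeta)$ for all $v$. Then

$$I(v,v)\le n^{-1}\log K-\zeta\eta+O(\eta^2),$$

and (IIb) holds. Since $n\theta^2\to\infty$, the lemma gives $-\log P^*\le[1+o(1)]\,n\theta^2/2$. Letting $\zeta\to0$ proves (5.2).

Finally let $n=C^{-1}\log K+y\sqrt{\log K\,\log(1/\delta)}+O(1)$, with $y>0$ fixed. Then (5.2) applies and gives
$$-\log P^*\sim\frac{C^3y^2}{2W^2}\log\frac1\delta.$$
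The coefficient passes through 1 at $y=W\sqrt{2/C^3}$, and (1.4) follows.

The upper bound in this proof used only that $\eta$ is positive and tends to 0. For fixed $\delta$ it therefore gives $N\le C^{-1}\log K+O(\sqrt{\log K})$, where (1.2) has the remainder $O(\log^{2/3}K)$.

## 6. Narrow tolerances and the linear approximation

We finally let $\epsilon\to0$, which is the situation most favorable to a linear approximation. Here we can also return to the usual form of the assay problem. In the *continuous problem* the doses range over $[0,1]$. The curve $M$ is nondecreasing, satisfies $M(0)\le\alpha\le M(1)$, and has Lipschitz constant at most $B$. The procedure names a dose $T$, and errs if $|M(T)-\alpha|\ge\epsilon$.

THEOREM 4. *Let $\alpha$ be fixed, $\epsilon\to0$ and $K\to\infty$. Then (1.5) holds uniformly in $\delta\le1/2$. It also holds for the minimax sample size of the continuous problem, with $K=B/\epsilon\to\infty$.*

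PROOF. Put $C_0=\epsilon^2/[2\alpha(1-\alpha)]$. Uniformly for $p,p'\in[w_0,w_1]$,

$$D(p,p')=[1+o(1)]\,C_0\,(p-p')^2/\epsilon^2, \tag{6.1}$$

and in particular $C\sim C_0$. Let $n_0$ now denote the right side of (1.5). For some $\beta\in(0,1)$ we have

$$\log K=\beta^2n_0C_0,\qquad\log(1/\delta)=\tfrac12(1-\beta)^2n_0C_0,$$

and $n_0C_0\to\infty$. We pass to a subsequence along which $\beta$ converges, and from now on write $\beta$ for its limit. Let $n=\lfloor\tau^2n_0\rfloor$.

Suppose first that $\tau>1$. In theorem 1 take $q=\alpha$, $u_0=\alpha-\gamma\epsilon$ and $u_1=\alpha+\gamma\epsilon$, with $\gamma\in(0,1)$ fixed. Then $r_s\to\gamma/(1-\gamma)$ and $J_s\sim\gamma C_0$, so that

$$\frac h{n_0C_0}\to\frac{(\tau^2\gamma-\beta^2)(1-\gamma)}{2\gamma}.$$

If $\beta>0$, the choice $\gamma=\beta/\tau$ makes this limit $\frac12(\tau-\beta)^2$. If $\beta=0$, the same value is approached as $\gamma\to0$. It exceeds $\frac12(1-\beta)^2$, and hence eventually $2e^{-h}\le\delta$.

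Suppose next that $\tau<1$. If $\beta>\tau$, then (3.2) applies. Otherwise take $u_0$ and $u_1$ as before, with $\gamma=0$ if $\beta=0$ and with $0<\gamma<\beta/\tau$ if $\beta>0$. Use the functions (4.4), with $\mu=d/2$ and $d=(1-\gamma)\epsilon$. By (6.1),

$$F^\pm(v,v)=[1+o(1)]\,C_0(1-\gamma)^2\left(\frac12-\frac{z^2}4\right),\qquad I(v,v)=[1+o(1)]\,C_0\gamma^2(1-z^2).$$

Since $(\log K)/(nC_0)\to\beta^2/\tau^2$, either (IIa) or (IIb) holds. The lemma gives

$$-\log P^*\le\left[\tfrac12\tau^2(1-\gamma)^2+o(1)\right]n_0C_0.$$

For $\gamma$ close enough to $\beta/\tau$ we have $\tau(1-\gamma)<1-\beta$, so eventually $P^*>\delta$. This proves (1.5).

For the continuous problem, fix $\zeta\in(0,1)$ and let $K'=\lceil B/(\zeta\epsilon)\rceil$. Apply the procedure to the doses $j/(K'+1)$, $1\le j\le K'$, with tolerance $(1-\zeta)\epsilon$. If it does not err, then $T=i/(K'+1)$ satisfies $|M(T)-\alpha|<\epsilon$.

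Conversely, let $K''=\lfloor B/(2\epsilon)\rfloor-1$ and rescale $[0,K''+1]$ to $[0,1]$. The curves (3.1) used above then belong to the continuous problem, and section 3 allowed real doses and answers. Both $\log K'$ and $\log K''$ are asymptotic to $\log(B/\epsilon)$. Since $\zeta$ is arbitrary, the proof is complete.

We can now compare (1.5) with the linear approximation. In the linear model of [2] the error consists of a term due to the initial guess and a term due to the variability of the responses, and the best choice of coefficients removes the first entirely. Formula (1.5) also has two such terms, but no procedure removes the first. It is their square roots which add, and the second alone is twice (1.1).

This does not conflict with the limit theorem of [2], which concerns one fixed curve and errors of order $n^{-1/2}$. The unfavorable curves (3.1) are flat except for one steep rise, and an experimenter who can rule out such shapes may be able to do better. Where only monotonicity and a generous bound on the slope can be relied on, an assay of fixed size should be planned from (1.5), or from (4.6) for the median, rather than from (1.1).

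## REFERENCES

[1] H. ROBBINS and S. MONRO, "A stochastic approximation method," *Annals of Math. Stat.*, Vol. 22 (1951), pp. 400–407.

[2] J. L. HODGES, JR. and E. L. LEHMANN, "Two approximations to the Robbins-Monro process," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, University of California Press, 1956, pp. 95–104.

[3] R. M. KARP and R. KLEINBERG, "Noisy binary search and its applications," *Proceedings of the Eighteenth ACM-SIAM Symposium on Discrete Algorithms*, 2007, pp. 881–890.

[4] M. HORSTEIN, "Sequential transmission using noiseless feedback," *IEEE Trans. Information Theory*, Vol. 9 (1963), pp. 136–143.

[5] M. V. BURNASHEV and K. SH. ZIGANGIROV, "An interval estimation problem for controlled observations," *Problems of Information Transmission*, Vol. 10 (1974), pp. 223–231.

[6] D. DERENIOWSKI, A. ŁUKASIEWICZ and P. UZNAŃSKI, "Noisy searching: simple, fast and correct," arXiv:2107.05753, 2021.

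[7] E. R. BERLEKAMP, *Block Coding with Noiseless Feedback*, thesis, Massachusetts Institute of Technology, 1964.

[8] K. SH. ZIGANGIROV, "Upper bounds for the error probability for channels with feedback," *Problems of Information Transmission*, Vol. 6, No. 2 (1970).

[9] J. CHESHIRE, P. MÉNARD and A. CARPENTIER, "Problem dependent view on structured thresholding bandit problems," *Proceedings of the 38th International Conference on Machine Learning*, 2021; arXiv:2106.10166.

[10] L. GRETTA and E. PRICE, "Sharp noisy binary search with monotonic probabilities," arXiv:2311.00840, 2023.

[11] C. E. SHANNON, R. G. GALLAGER and E. R. BERLEKAMP, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Information and Control*, Vol. 10 (1967), pp. 65–103.

[12] E. A. HAROUTUNIAN, "Bounds for the exponent of the probability of error for a semicontinuous memoryless channel," *Problems of Information Transmission*, Vol. 4, No. 4 (1968).

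[13] B. NAKİBOĞLU, "The sphere packing bound for DSPCs with feedback à la Augustin," *IEEE Trans. Communications*, Vol. 67 (2019), pp. 7456–7467.

[14] D. BLACKWELL, "An analog of the minimax theorem for vector payoffs," *Pacific Jour. Math.*, Vol. 6 (1956), pp. 1–8.

[15] V. VOVK, A. TAKEMURA and G. SHAFER, "Defensive forecasting," *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*, 2005, pp. 365–372.
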